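# LIKELIHOOD ESTIMATION OF GIBBS RANDOM FIELD IMAGES FROM POLYLOGARITHMICALLY MANY AUXILIARY GIBBS SAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Gibbs samples a polynomial-time algorithm needs in order to estimate, within a factor $e^{\pm\varepsilon}$, the partition function of a second-order Gibbs random field on an $M\times N$ lattice. The state space is fixed, the local interactions are bounded, and the boundary is free or fixed. Potamianos and Goutsias obtained the bound $O((MN)^4)$ at fixed accuracy, and later annealing methods reduce it to about $MN$. We give two algorithms that use far fewer samples. The first uses $O(\varepsilon^{-2}\ln^4(MN/\varepsilon))$ samples from second-order fields on the same lattice, with bounded interactions and one additional bit per site. The second keeps both the lattice and the state space, again with bounded interactions, and uses $\varepsilon^{-2}(M+N)$ samples, up to a polylogarithmic factor. Both work at every fixed positive temperature, with no mixing assumption. They sample auxiliary non-homogeneous fields, and not only tempered versions of the given field. The bounds concern the Turing reduction to sampling, and not the cost of generating a sample.

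## 1. Introduction

The likelihood of a fully or partially observed Gibbs random field (GRF) image is a ratio of two partition functions. Potamianos and Goutsias [1] measure the difficulty of estimating such a ratio by the number of Gibbs samples required, each sample having unit cost. Extending a method of Jerrum and Sinclair [2], they show that $O(n^4)$ samples suffice for an image with $n=MN$ sites and bounded local interactions [1, Theorems 4 and 5]. Their *Algorithms [B]* draw samples along a one-parameter curve of Gibbs measures.

Sampling along such a curve is now well understood. Štefankovič, Vempala, and Vigoda [3] obtained a nearly linear bound, which was refined in [4]-[6]. Guo, Liu, Yang, Yin, and Zhang [7] achieve $O(\varepsilon^{-2}q\ln h)$ non-adaptive samples, where $q$ bounds the logarithm of the ratio and $h$ bounds the mean energy. For $\ln h\le q$, they prove that this is worst-case optimal among algorithms that only choose temperatures and observe energies. For GRF images, $q$ and $h$ are of order $n$. The subquadratic-time algorithms of [8], [9] use the local structure of the field, but need correlation decay or fast marginal samplers. We know of no earlier bound of $O(n^{1-c})$ samples, $c>0$, from fields of the same size, that covers all GRF images.

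We introduce a third class of methods, *Algorithms [C]*. Algorithm [C-1] adds one bit to each site and needs $O(\ln^4 n)$ samples at fixed accuracy. Algorithm [C-2] keeps the original state space and needs about $\sqrt n$ samples for a square image. Every sampled field is a second-order GRF on the original lattice, whose interactions are bounded independently of $n$ and $\varepsilon$.

The starting point is an old idea. If two models are combined with suitable weights in one ensemble, the frequency with which each occurs reveals the ratio of their partition functions. This underlies Bennett's method [10], lattice-switch Monte Carlo [11], and the arithmetic annealing path [12]. Such a mixture, however, has a global switch variable, and is not a GRF with local interactions. We build the switch from a low-temperature Ising field. Two difficulties then arise. Small droplets in the switch bias the ratio, and a non-homogeneous model can pull the switch into large domains of opposite sign. Our main work is to cancel the first effect and to prevent the second.

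Several other ingredients are borrowed. Terminals that are nearly independent given a phase appear in the hardness proofs of Sly [13] and, on the grid, of Goldberg, Jerrum, and McQuillan [14]. Recursive merging of sublattices is used by Lindsten et al. [15]. Stockmeyer [16] showed how to count approximately with an NP oracle, by using non-local hash constraints on larger instances.

Section 2 fixes notation, and Section 3 analyzes the switch. Section 4 develops the two algorithms and proves Theorems 1 and 2. Section 5 compares them with earlier methods, and Section 6 concludes.

## 2. Partition Function, Likelihood, and Sampling Cost

Let $\Lambda=\{1,\dots,M\}\times\{1,\dots,N\}$, with $n=MN\ge2$ sites. Distances are taken in the maximum norm. For $v=(i,j)$, put
$$P_v=\{(i,j),(i-1,j),(i-1,j-1),(i,j-1)\}\cap\Lambda .$$
A second-order GRF with state space $E$, $|E|=R\ge2$, has the law
$$\pi(\mathbf h)=\frac1Z\prod_{v\in\Lambda}\sigma_v(\mathbf h),\qquad Z=\sum_{\mathbf h\in E^\Lambda}\prod_{v\in\Lambda}\sigma_v(\mathbf h),\tag{1}$$
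where the *local transfer function* (LTF) $\sigma_v$ depends only on the states in $P_v$. The temperature, and any fixed boundary values, are absorbed in the LTF. We write $\mathcal G(\Lambda,E,b)$ for the class of such fields with $|\ln\sigma_v|\le b$ for all $v$. This is the boundedness assumption (3) of [1]. Throughout, $R$ and $b\ge1$ are fixed, and implied constants may depend on them.

Given $0<\varepsilon,\xi<1$, we seek an estimate $\hat Z$ with
$$\Pr\big[\,|\ln\hat Z-\ln Z|\le\varepsilon\,\big]\ge1-\xi,\tag{2}$$
which is criterion (8) of [1]. Under the assumptions of [1, Section 2], both partition functions in a likelihood have bounded LTFs. Two estimates of the form (2) therefore give the likelihood, or the ratio considered in [1, Theorem 5]. It suffices to achieve confidence $3/4$, since the median of $O(\ln(2/\xi))$ independent runs then satisfies (2). We set
$$\ell=\ln(2n/\varepsilon).$$

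As in [1], an algorithm knows the LTF and obtains independent exact samples at unit cost. We always state the class from which it may request them. Other work is counted in operations on real numbers.

We shall need the following standard form of thermodynamic integration [17].

**Lemma 1:** *Let $V\subseteq\Lambda$, and let $Z_0$ be obtained from (1) by deleting the factors $\sigma_v$, $v\in V$. Then $\ln(Z/Z_0)$ can be estimated within $\varepsilon/2$, with probability at least $0.95$, from $O(|V|/\varepsilon^2)$ samples of fields in $\mathcal G(\Lambda,E,b)$.*

*Proof.* Let $\pi_\beta$ be the field in which these factors are raised to the power $\beta$. Put $U=\sum_{v\in V}\ln\sigma_v$ and $u(\beta)=\mathbf E_{\pi_\beta}U$. Then $\ln(Z/Z_0)=\int_0^1u$ and $u'(\beta)=\mathbf{Var}_{\pi_\beta}U$.

For $i=1,\dots,K$, draw $\beta_i$ uniformly from $[(i-1)/K,i/K]$, and draw $\mathbf H_i$ from $\pi_{\beta_i}$. The average of the $U(\mathbf H_i)$ is unbiased. If $d_i\geq 0$ is the increment of $u$ on the $i$th interval, then $\mathbf{Var}\,U(\mathbf H_i)\le Kd_i+d_i^2$. Since $\sum d_i\le2b|V|$, the average has variance at most $z+z^2$, where $z=2b|V|/K$. Take $K=\lceil400b|V|/\varepsilon^2\rceil$ and apply Chebyshev's inequality. ∎

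## 3. An Ising Field as a Switch

Let $r$ be an integer such that
$$\eta=8n^2e^{-r}\le1/100,$$
and put $L=6r$. Let $Q$ be a rectangle with at most $n$ sites, both of whose sides are at least $L$. For $\mathbf s\in\{\pm1\}^Q$, let
$$\mu_Q(\mathbf s)\propto\prod_{xy}e^{4s_xs_y},$$
where the product is over the nearest-neighbor edges of $Q$. For $D\subseteq Q$, let $\partial D$ be the set of edges of $Q$ with exactly one end in $D$.

Call two edges *adjacent* if they lie on a common unit square. An edge has at most six neighbors, so it belongs to at most $(6e)^j$ connected sets of $j$ edges [18]. The endpoints of such a set have diameter at most $j$.

A *contour* is a non-empty connected set of edges with an even number of edges on every unit square. Two contours are *compatible* if no unit square contains an edge of each. A contour $\gamma$ is *short* if $|\gamma|<r$, and *long* otherwise. For a family $C$ of contours, write $\|C\|=\sum_{\gamma\in C}|\gamma|$.

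The unit squares generate all cycles of $Q$. Hence each contour equals $\partial X_\gamma$ for a set $X_\gamma$ that is unique up to complementation. If $\gamma$ is short, the complement of its bounding box is connected, and we take $X_\gamma$ inside this box. If $\gamma$ is long, we take the side containing the top left site. Let $\chi_x(\gamma)=-1$ for $x\in X_\gamma$, and $\chi_x(\gamma)=1$ otherwise. Then
$$s_x=\omega\prod_{\gamma\in\Gamma}\chi_x(\gamma)\tag{3}$$
defines a bijection between configurations $\mathbf s$ and pairs $(\omega,\Gamma)$, where $\omega=\pm1$ and $\Gamma$ is a compatible family. We call $\omega$ the *phase*. It is computable from $\mathbf s$ in polynomial time. Under $\mu_Q$, it is a fair sign independent of $\Gamma$, and $\Pr[\Gamma]\propto e^{-8\|\Gamma\|}$.

Let $\Gamma_{\rm long}$ be the family of long contours in $\Gamma$, and put
$$\bar s_x=\omega\prod_{\gamma\in\Gamma_{\rm long}}\chi_x(\gamma).$$
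Fix a set $S\subseteq Q$ of *terminals* at mutual distances at least $L$. A short contour is *local* to $x\in S$ if all its endpoints are within distance $2r$ of $x$. Let $\Gamma'$ consist of the contours of $\Gamma$ that are local to no terminal, so that $\Gamma_{\rm long}\subseteq\Gamma'$. A terminal is *clear* if no contour of $\Gamma_{\rm long}$ has an endpoint within distance $r$ of it.

**Lemma 2:** *There are numbers $m_x\in[1/2,1]$, $x\in S$, each computable in time $e^{O(r)}$, such that:*

1. *Given $(\omega,\Gamma')$, the spins $s_x$, $x\in S$, are independent.*
2. *If $x$ is clear, then $\big|\mathbf E[s_x\mid\omega,\Gamma']/m_x-\bar s_x\big|\le2\eta/n$.*
3. *$\mathbf E\big[e^{4\|\Gamma_{\rm long}\|}\,\mathbf 1\{\Gamma_{\rm long}\neq\emptyset\}\big]\le\eta$.*

*Proof.* Contours local to different terminals are compatible. Given $\Gamma'$, the families local to the different terminals are therefore independent. The family at $x$ is a compatible subfamily of $\mathcal A_x$, the set of contours local to $x$ and compatible with $\Gamma'$, and it has weight $e^{-8|\gamma|}$ per contour. Every short contour with $x\in X_\gamma$ is local to $x$. Thus $s_x=\bar s_xu_x$, where $u_x$ is the product of $\chi_x$ over the family at $x$. This proves part 1.

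We next use the theorem of Kotecký and Preiss [19], in the following form. For real weights $w$ and a set $\mathcal A$ of contours, let $\Xi_w(\mathcal A)$ be the sum of $\prod w(\gamma)$ over the compatible subfamilies of $\mathcal A$. Write $\not\sim$ for incompatibility, and suppose that
$$\sum_{\gamma'\not\sim\gamma}|w(\gamma')|e^{2|\gamma'|}\le|\gamma|\quad\text{for every }\gamma.$$
Then $\Xi_w(\mathcal A)>0$, and
$$\ln\Xi_w(\mathcal A)=\sum_{C\subseteq\mathcal A}\Phi_w(C),\qquad\Phi_w(C)=\sum_{B\subseteq C}(-1)^{|C\setminus B|}\ln\Xi_w(B).$$
Moreover, $\Phi_w(C)=0$ unless $C$ is a *cluster*, that is, connected under incompatibility. Finally, the sum of $|\Phi_w(C)|e^{\|C\|}$ over the clusters with a member incompatible with $\gamma$ is at most $|\gamma|$.

The hypothesis holds whenever $|w(\gamma)|=e^{-8|\gamma|}$, because $7\sum_{j\ge1}(6e^{-5})^j<1$. Every cluster shares an edge with one of the contours $\partial\{y\}$, $y\in Q$, each of size at most four. Therefore,
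$$\sum_{\|C\|\ge r}|\Phi_w(C)|\le4ne^{-r}.\tag{4}$$

Let $\Phi$ and $\Phi_x$ correspond to the weights $e^{-8|\gamma|}$ and $\chi_x(\gamma)e^{-8|\gamma|}$. Then
$$\ln\mathbf E[u_x\mid\omega,\Gamma']=\sum_{C\subseteq\mathcal A_x}\big(\Phi_x(C)-\Phi(C)\big).\tag{5}$$
Define
$$m_x=\min\Big\{1,\ \exp\sum_{\|C\|<r}\big(\Phi_x(C)-\Phi(C)\big)\Big\}.\tag{6}$$

A non-zero term in (6) comes from a cluster containing a contour with $x\in X_\gamma$. All endpoints of this cluster are within distance $r-1$ of $x$. Its contours are thus local to $x$. They are compatible with the short contours of $\Gamma'$, whose endpoints are at distance at least $r+2$ from $x$. If $x$ is clear, they are also compatible with the long contours. The sums in (5) and (6) then have the same terms with $\|C\|<r$. By (4), and since $u_x\le1$,
$$\big|\ln\mathbf E[u_x\mid\omega,\Gamma']-\ln m_x\big|\le8ne^{-r}=\eta/n.$$
This gives part 2.

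A contour is present with probability at most its weight, and at most $18j^2$ edges lie within distance $j$ of $x$. Taking $\Gamma'=\emptyset$, we get
$$\mathbf E[u_x\mid\Gamma'=\emptyset]\ge1-2\sum_{j\ge1}18j^2(6e^{-7})^j>3/4.$$
Hence $m_x\ge1/2$.

The sum (6) is evaluated by enumeration, as in [20]. There are $e^{O(r)}$ choices for the union of a contributing cluster. Inside a given union, the number of families with $\|C\|<r$ is at most $z^{-r}\prod_\gamma(1+z^{|\gamma|})=e^{O(r)}$, where $z=1/(12e)$. Each term takes $e^{O(r)}$ operations.

Finally, a given family $C$ equals $\Gamma_{\rm long}$ with probability at most $e^{-8\|C\|}$. The expectation in part 3 is thus at most
$$\prod_{\gamma\ \rm long}(1+e^{-4|\gamma|})-1\le\exp\Big(2n\sum_{j\ge r}(6e^{-3})^j\Big)-1\le\exp(4ne^{-r})-1\le\eta.\qquad∎$$

## 4. Algorithms [C] for GRF Partition Function Estimation

### C-1. The Phase Switch Method

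Take $r=\lceil100\ell+\ln b\rceil$, with $L$ and $\eta$ as in Section 3. If $\min\{M,N\}<L$, dynamic programming computes $Z$ exactly in $O(nR^{L+2})$ operations, which is polynomial in $n/\varepsilon$. We therefore assume that $M,N\ge L$.

**The stages.** For $p\ge0$, divide the rows into the intervals
$$\big(\lfloor(t-1)M/2^p\rfloor,\ \lfloor tM/2^p\rfloor\big],\qquad1\le t\le2^p,$$
and discard the empty ones. Divide the columns in the same way, with an index $q$. Start from $p=q=0$, which gives the partition $\mathcal P_0=\{\Lambda\}$. At step $k$, let $a_k=\max\{M/2^p,N/2^q\}$. If $a_k>1$, obtain $\mathcal P_{k+1}$ by increasing by one an index that attains the maximum. The partitions are nested, and they reach single sites after $d\le\log_2n+2$ steps. Since $a_{k+2}\le a_k/2$, we have $\sum_{k<d}1/a_k\le4$.

Let $V_k$ be the set of sites $v$ for which $P_v$ lies in a rectangle of $\mathcal P_k$, but in no rectangle of $\mathcal P_{k+1}$. These sets partition $\Lambda\setminus\{(1,1)\}$. If step $k$ cuts rows, then $V_k$ lies in the rows $\lfloor(t-\frac12)a_k\rfloor+1$, and similarly for columns. Each site thus has $O(L+L^2/a_k)$ sites of $V_k$ within distance $L$. Greedy coloring divides $V_k$ into $O(L+L^2/a_k)$ classes, each with mutual distances at least $L$. In total, there are $O(Ld+L^2)=O(\ell^2)$ classes.

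Begin with the single factor $\sigma_{(1,1)}$, for which the partition function is trivial. Process the classes in order of decreasing $k$. For each class, raise the exponent of its factors from $0$ to $1$ in $\lceil4b\rceil$ equal steps. Each step is a *stage*. The number $T$ of stages satisfies
$$T=O(\ell^2),\qquad T\le5bn.\tag{7}$$
It remains to estimate the change in the log partition function at each stage.

Fix a stage, with class $S\subseteq V_k$. Let $k_*$ be the last level at which all rectangles have both sides at least $L$, and put $k_0=\min\{k,k_*\}$. The rectangles of $\mathcal P_{k_0}$ are the *base rectangles*. Every factor present in this stage depends on the sites of only one base rectangle.

**Lemma 3:** *If $B$ is a base rectangle and $D\subseteq B$, then*
$$\min\{|S\cap D|,\ |S\cap(B\setminus D)|\}\le|\partial D|,$$
*where $\partial D$ is taken inside $B$.*

*Proof.* Suppose that $k\le k_*$ and, by symmetry, that step $k$ cuts rows. Then $S\cap B$ lies in one row. The rectangle $B$ has at least $\lfloor a_k\rfloor$ rows and at most $\lceil a_k\rceil$ columns, so it has at least $|S\cap B|/2$ rows. If every row contains an edge of $\partial D$, the claim follows. Otherwise, after complementing $D$ if necessary, some row is disjoint from $D$. Each site of $S\cap D$ then yields an edge of $\partial D$ in its own column.

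Suppose that $k>k_*$. The definition of $k_*$ gives $a_{k_*}<2L$, so $|S\cap B|\le4$ and the minimum is at most two. It is zero if $D=\emptyset$ or $D=B$. In all other cases, $|\partial D|\ge2$. ∎

**The auxiliary fields.** Let $A_*(\mathbf h)$ be the product of the factors, with the exponents on $S$ halfway through the stage. Put $g_x=\ln\sigma_x/(2\lceil4b\rceil)$, so that $|g_x|\le1/8$. The weights after and before the stage are $A_*\prod_{x\in S}e^{\pm g_x}$. For *offsets* $\lambda_x\in[-1/8,1/8]$, and for $|\theta|\le2$, define
$$F_x(\mathbf h,\theta)=\cosh\big(g_x(\mathbf h)-\lambda_x\big)+\theta\sinh\big(g_x(\mathbf h)-\lambda_x\big).$$
Then
$$\tfrac12\le F_x\le2,\qquad|\partial_\theta\ln F_x|\le\tfrac12,\qquad F_x(\mathbf h,\pm1)=e^{\pm(g_x(\mathbf h)-\lambda_x)}.\tag{8}$$

For $0\le j\le k_0$, the *auxiliary field of level $j$* has weight
$$A_*(\mathbf h)\prod_{x\in S}F_x(\mathbf h,s_x/m_x)\prod_{Q\in\mathcal P_j}\ \prod_{xy\text{ edge of }Q}e^{4s_xs_y}.\tag{9}$$
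Here, $m_x$ is given by Lemma 2 for the rectangle $Q\in\mathcal P_j$ that contains $x$. Division by $m_x$ cancels the effect of the short contours. Assign each edge to its lower or right endpoint. Each site then receives at most two edges, so (9) belongs to $\mathcal G(\Lambda,E\times\{\pm1\},b+9)$. Its restrictions to the rectangles of $\mathcal P_j$ are independent.

For $Q\in\mathcal P_j$, let $A_{*,Q}$ be the part of $A_*$ inside $Q$. For $\boldsymbol\theta\in[-2,2]^{S\cap Q}$, put
$$\Psi_Q(\boldsymbol\theta)=\ln\sum_{\mathbf h\in E^Q}A_{*,Q}(\mathbf h)\prod_{x\in S\cap Q}F_x(\mathbf h,\theta_x).$$
The function $e^{\Psi_Q}$ is affine in each coordinate. By (8), $\Psi_Q$ is $\frac12$-Lipschitz in each coordinate. If $j<k_0$, then $\Psi_Q$ is the sum of the corresponding functions for the two children of $Q$.

Let $G_Q$ be the change in the log partition function of $Q$ during the stage, and let $\lambda(D)=\sum_{x\in S\cap D}\lambda_x$. Then
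$$\Delta_Q:=\Psi_Q(\mathbf 1)-\Psi_Q(-\mathbf 1)=G_Q-2\lambda(Q).\tag{10}$$
The unknown $G_Q$ lies in $I_Q=[-|S\cap Q|/4,\ |S\cap Q|/4]$, which is also the range of $2\lambda(Q)$.

For $D\subseteq Q$, let $\boldsymbol\theta^D$ equal $1$ on $D$ and $-1$ elsewhere. We say that $D$ *splits* a rectangle if it contains some, but not all, of its sites. Let $\nu_Q(D)$ count the rectangles of $\mathcal P_j,\dots,\mathcal P_{k_0}$ inside $Q$ that $D$ splits. Put $\Psi_Q^*=\max\{\Psi_Q(\mathbf 1),\Psi_Q(-\mathbf 1)\}$. The offsets are *stable on $Q$* if
$$\Psi_Q(\boldsymbol\theta^D)\le\Psi_Q^*+|\partial D|+4\nu_Q(D)\quad\text{for every }D\subseteq Q.\tag{11}$$
Finally, let $\varphi(t)=1/(1+e^{-t})$.

**Lemma 4:** *If the offsets are stable on $Q\in\mathcal P_j$, then, under (9), the phase $\omega$ of $Q$ satisfies*
$$\big|\Pr[\omega=1]-\varphi(\Delta_Q)\big|\le4\eta.$$

*Proof.* Summing over $\mathbf h$ shows that the law of $\mathbf s$ on $Q$ is proportional to $\mu_Q(\mathbf s)\exp\Psi_Q((s_x/m_x)_x)$. Since $e^{\Psi_Q}$ is affine in each coordinate, part 1 of Lemma 2 gives $\Pr[\omega=1]=W_+/(W_++W_-)$, where
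$$W_\pm=\mathbf E_{\mu_Q}\big[e^{\Psi_Q(\boldsymbol\theta)}\mid\omega=\pm1\big],\qquad\theta_x=\mathbf E_{\mu_Q}[s_x\mid\omega,\Gamma']/m_x .$$

Let $D=\{y\in Q:\bar s_y=1\}$, so that $|\partial D|=\|\Gamma_{\rm long}\|$. An edge comes within distance $r$ of at most one terminal. Hence at most $|\partial D|$ terminals are not clear, and each of these has $|\theta_x-\bar s_x|\le3$. Part 2 of Lemma 2 now gives
$$|\Psi_Q(\boldsymbol\theta)-\Psi_Q(\boldsymbol\theta^D)|\le\eta+\tfrac32|\partial D|.\tag{12}$$

We next bound $\nu_Q(D)$. The edges of a long contour $\gamma$ can be listed in a sequence of at most $2|\gamma|$ terms, with consecutive terms adjacent. Cut this sequence into at most $2|\gamma|/L+1$ segments of at most $L$ terms. A segment has diameter at most $L$, so it meets at most four rectangles of any level up to $k_0$. Thus $\gamma$ meets at most $8|\gamma|/L+4\le6|\gamma|/r$ rectangles per level. Every split rectangle contains an edge of $\partial D$, and there are at most $d+1\le3\ell$ levels. Therefore,
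$$4\nu_Q(D)\le72\ell\,|\partial D|/r\le|\partial D|.$$
Together with (11) and (12), this gives
$$\Psi_Q(\boldsymbol\theta)\le\Psi_Q^*+\eta+4\|\Gamma_{\rm long}\|.$$

By part 3 of Lemma 2, configurations with a long contour contribute at most $\eta e^{\eta+\Psi_Q^*}$ to $W_\pm$. The remaining configurations have probability at least $1-\eta$. On them, (12) gives $|\Psi_Q(\boldsymbol\theta)-\Psi_Q(\pm\mathbf 1)|\le\eta$. Hence
$$|W_\pm-e^{\Psi_Q(\pm\mathbf 1)}|\le3\eta e^{\Psi_Q^*}.$$
It follows that $W_+/(W_++W_-)$ differs from $\varphi(\Delta_Q)$ by at most $3\eta/(1-6\eta)\le4\eta$. ∎

**Balancing the phases.** Condition (11) involves exponentially many sets $D$. Nevertheless, it can be enforced with few samples, since one sample gives a phase for every rectangle of a level.

**Lemma 5:** *With $O(\ell^2)$ samples of fields (9), and with probability at least $1-1/(100T)$, one can find offsets that are stable on $\Lambda$ and satisfy $|\Delta_\Lambda|\le1$.*

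*Proof.* A *round* at level $j$ draws $O(\ell)$ samples and records the frequency of $\omega=1$ in each $Q\in\mathcal P_j$. We use $O(\ell)$ rounds, and show that the offsets in a round are stable on all its rectangles whenever the earlier rounds were accurate. By Lemma 4, Hoeffding's inequality, and a union bound, every recorded frequency is then within $1/50$ of $\varphi(\Delta_Q)$, with the stated probability. We work on this event.

For $j=k_0,k_0-1,\dots,0$ in turn, we arrange that every $Q\in\mathcal P_j$ satisfies
$$|\Delta_Q|\le1,\qquad\Psi_Q(\boldsymbol\theta^D)-\Psi_Q(-\mathbf 1)\le|\partial D|+3\nu_Q(D)+1\quad(D\subseteq Q).\tag{13}$$
Note that (13) implies (11). Indeed, (11) is trivial for $D=\emptyset$ and $D=Q$, and $\nu_Q(D)\ge1$ otherwise.

On a base rectangle $B$, the Lipschitz bound and Lemma 3 give
$$\Psi_B(\boldsymbol\theta^D)\le\Psi_B^*+|\partial D|\tag{14}$$
for *all* offsets. Thus all offsets are stable on $B$, and we may search for $G_B$ by bisection of $I_B$, in all base rectangles at once. In each round, set $2\lambda(B)$ to the midpoint of the current interval. Keep the upper half if the frequency exceeds $1/2$, and the lower half otherwise. Since $\varphi(1/10)>1/2+1/50$, the value $G_B$ stays within $1/10$ of the interval. After $\lceil\log_2n\rceil$ rounds, the interval has length at most $1/2$. Setting $2\lambda(B)$ to its midpoint gives $|\Delta_B|\le1$, and (13) follows from (14).

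Now let $j<k_0$, and suppose that both children of $Q\in\mathcal P_j$ satisfy (13). Adding their inequalities gives $|\Delta_Q|\le2$ and, for every $D$ that splits $Q$,
$$\Psi_Q(\boldsymbol\theta^D)-\Psi_Q(-\mathbf 1)\le|\partial D|+3(\nu_Q(D)-1)+2.\tag{15}$$
In particular, the offsets are already stable on $Q$.

Let $\psi(p)$ be the result of clipping $p$ to $[\varphi(-2),\varphi(2)]$ and applying $\varphi^{-1}$. The function $\psi$ is $10$-Lipschitz. Applying it to the frequency from one round gives $\hat\Delta_Q\in[-2,2]$ within $1/5$ of $\Delta_Q$. Move the offsets in $Q$, all in the same direction and within $[-1/8,1/8]$, until $2\lambda(Q)$ equals the point of $I_Q$ nearest to its old value plus $\hat\Delta_Q$. By (10), we now have $|\Delta_Q|\le1/5$.

The left side of (15) depends on the offsets only through the term $-2\lambda(D)$, which has changed by at most two. This proves (13) when $D$ splits $Q$. For $D=\emptyset$ and $D=Q$, it follows from $|\Delta_Q|\le1$. The case $j=0$ proves the lemma. ∎

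**The estimator.** At each stage, Algorithm [C-1] first finds offsets by Lemma 5. It then draws $K$ fresh samples of the level-zero field, records the frequency $\hat p$ of $\omega=1$, and sets
$$\hat G=2\lambda(\Lambda)+\psi(\hat p).\tag{16}$$
The estimate of $\ln Z$ is the initial log partition function plus the sum of (16) over all stages. Our main result follows.

**Theorem 1:** *Fix $R$ and $b$. For every field in $\mathcal G(\Lambda,E,b)$, an estimate satisfying (2) can be computed from*
$$O\Big(\frac1{\varepsilon^2}\,\ln^4\frac{2MN}{\varepsilon}\,\ln\frac2\xi\Big)$$
*samples of fields in $\mathcal G(\Lambda,E\times\{\pm1\},b+9)$. The remaining work is polynomial in $MN$, $1/\varepsilon$, and $\ln(2/\xi)$.*

*Proof.* Balancing succeeds at all stages with probability at least $0.99$. Condition on successful offsets. The estimates (16) are then independent.

At a given stage, $p=\mathbf E\hat p$ is within $4\eta$ of $\varphi(\Delta_\Lambda)\in[\varphi(-1),\varphi(1)]$. Thus $p$ is at a constant distance from the points where $\psi$ is not smooth, and
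$$\psi(\hat p)=\psi(p)+\psi'(p)(\hat p-p)+O\big((\hat p-p)^2\big)$$
uniformly. By (10), $\hat G$ estimates $G_\Lambda$ with bias at most $40\eta+O(1/K)$. Its variance is at most $25/K$, because $\psi$ is $10$-Lipschitz.

By (7) and the choice of $r$, we have $40\eta T\le\varepsilon/4$. Take $K=\lceil CT/\varepsilon^2\rceil$, with $C$ a large constant. The total bias is then at most $\varepsilon/2$, and the total variance is at most $\varepsilon^2/40$. By Chebyshev's inequality, the error exceeds $\varepsilon$ with probability at most $1/10$.

One run therefore has confidence above $3/4$. It uses $O(T\ell^2+TK)=O(\ell^4/\varepsilon^2)$ samples. The numbers $m_x$ take time $e^{O(r)}=(2n/\varepsilon)^{O(1)}$, and all other steps also take polynomial time. The median of independent runs satisfies (2). ∎

### C-2. Sampling Within the Original State Space

We now remove the additional bit. The plan is to cut the image into pieces, and to use the whole lattice to simulate the auxiliary fields of one piece at a time.

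Simulating a general spin model by a planar Ising model with fields is a known technique [21], [22]. We need a version with bounded couplings and a nearly linear number of sites. We obtain it by combining that technique with phase gadgets in the style of [13], [14].

**Lemma 6:** *Fix a finite set $E'$ and a bound $b'$. For $0<\delta<1$, there is an integer $\kappa=O(\ln^2(2n/\delta))$ with the following property. Let $\Lambda'$ be an $M'\times N'$ lattice with at most $n$ sites. Every field in $\mathcal G(\Lambda',E',b')$ can be sampled, within total variation distance $\delta$, from one sample of a nearest-neighbor Ising model on a $\kappa M'\times\kappa N'$ lattice, with couplings in $[-4,4]$ and external fields in $[-1,1]$. The remaining work is polynomial in $n/\delta$.*

*Proof.* Put $\ell'=\ln(2n/\delta)$.

*Step 1: couplings and fields of size $O(\ell')$.* Encode the states by a surjection from bit strings of fixed length onto $E'$. Divide the weight of each string by the number of strings encoding the same state. The log weight is then a sum, over $v$, of multilinear polynomials in the bits of $P_v$, with coefficients $O(1)$.

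Compute each non-constant monomial by its own circuit of AND gates. Draw these circuits periodically in the plane, with one cell per site, omitting those that involve sites outside $\Lambda'$. There are $O(1)$ gates and wire crossings per cell. Replace each crossing by the planar crossover [23], which computes $t=x\oplus y$ and then recovers $x=t\oplus y$ and $y=t\oplus x$. Each $\oplus$ is a planar circuit of four NAND gates. Since the drawing is periodic, it can be routed on a grid with $c\times c$ points per cell, for a constant $c$. Wires become chains of COPY gates.

Give COPY and NOT gates the penalties $(x-y)^2$ and $(x+y-1)^2$. Place an AND gate on a unit square with corners $x,y,z,x'$ in cyclic order, and give it the penalty
$$xy-2yz-2x'z+3z+3(x-x')^2,$$
a variant of Rosenberg's penalty [24]. It vanishes if $x'=x$ and $z=xy$, and is at least one otherwise. All penalties are quadratic and join only nearest neighbors. In the log weight, replace each monomial by the output bit of its circuit, and subtract $P$ times the total penalty. Unused grid points carry free bits. The result is an Ising model with couplings and fields $O(P)$.

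Call each complete crossover, and each gate outside the crossovers, a *unit*. There are $O(n)$ units. Fix the input bits. Exactly one assignment of the other used bits has zero penalty, and it has the desired weight. If exactly $j$ units are violated, then these units and their $O(j)$ bits determine the assignment. Also, only $O(j)$ outputs are wrong, since a satisfied crossover passes both values unchanged. The total weight for the given input is thus the desired weight times a factor between $1$ and $(1+O(e^{-P}))^{O(n)}$. A suitable $P=O(\ell')$ makes the total variation error at most $\delta/2$.

*Step 2: bounded couplings and fields.* Let $W\geq1$, $W=O(\ell')$, bound the couplings and fields of Step 1, and put $k=\lceil8W\rceil$. Replace each spin by a square $Q$ of side $w=6r'(k+1)+1$ carrying $\mu_Q$, where $r'$ is chosen below. Number its rows and columns from zero. Put terminals at the positions $6r',12r',\dots,6kr'$ along each side, and at the same positions along the diagonal. Lemma 2 applies, with $(n,r,\eta)$ replaced by $(w^2,r',\eta')$, where $\eta'=8w^4e^{-r'}$. It shows that, given the phase $\omega$, the $5k$ terminal spins are within total variation distance $2\eta'$ of independent spins with means $m_x\omega$.

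To represent a coupling $J$, join each of the $k$ facing pairs of terminals $x,y$ by a coupling $J_{xy}$. To represent an external field $H$, put a field $H_x$ on each diagonal terminal. Choose them so that
$$\tanh J_{xy}=\frac{\tanh(J/k)}{m_xm_y},\qquad\tanh H_x=\frac{\tanh(H/k)}{m_x}.$$
Both right sides have absolute value at most $1/2$, so $|J_{xy}|,|H_x|\le1$. For independent terminals with the above means,
$$\mathbf E\,e^{J_{xy}s_xs_y}=\cosh(J_{xy})\big(1+\omega\omega'\tanh(J/k)\big)\propto e^{(J/k)\omega\omega'},$$
and likewise for the fields. The phases would then have exactly the law of Step 1.

Now fix all phases, and pass from the true terminal laws to the independent ones, one square at a time. As a function of the terminals of one square, the added weight varies by a factor at most $e^{10k}$. Each replacement thus changes its expectation by a factor within $1\pm2\eta'e^{10k}$. There are $O(n)$ squares. Taking $r'=\lceil C\ell'\rceil$, with $C$ a large constant, makes the total variation error at most $\delta/2$. Finally, $\kappa=cw=O(\ell'^2)$. ∎

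An Ising model from Lemma 6 that fits inside $\Lambda$ can be sampled from $\mathcal G(\Lambda,E,9+\ln R)$. To see this, pad it with free sites, fix a surjection $E\to\{\pm1\}$, and divide the weight of each state by the size of its fiber. Each site carries two couplings, one external field, and this last factor.

Algorithm [C-2] applies Algorithm [C-1] to each piece through this simulation, and joins the pieces by Lemma 1. Its cost is as follows.

**Theorem 2:** *Fix $R$ and $b$, and let $\bar b=\max\{b,\,9+\ln R\}$. For every field in $\mathcal G(\Lambda,E,b)$, an estimate satisfying (2) can be computed from*
$$O\Big(\frac{(M+N)\,\ell^2+\ell^{17}}{\varepsilon^2}\,\ln\frac2\xi\Big),\qquad\ell=\ln\frac{2MN}{\varepsilon},$$
*samples of fields in $\mathcal G(\Lambda,E,\bar b)$. The remaining work is polynomial in $MN$, $1/\varepsilon$, and $\ln(2/\xi)$. In particular, if $b\ge9+\ln R$, all sampled fields belong to the same class as the input.*

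*Proof.* Take $\kappa=O(\ell^2)$ from Lemma 6, with $E'=E\times\{\pm1\}$, $b'=b+9$, and $\delta=(\varepsilon/2n)^C$. The constant $C$ is chosen below. If $\min\{M,N\}<\kappa$, then $n\le\kappa(M+N)$, and Lemma 1 with $V=\Lambda$ suffices.

Otherwise, cut the rows into at most $2\kappa$ intervals of length at most $M/\kappa$, and cut the columns likewise. Let $V$ be the set of sites $v$ for which $P_v$ meets more than one piece. Then $|V|\le2\kappa(M+N)$. Lemma 1 estimates $\ln(Z/Z_0)$ within $\varepsilon/2$, from $O(\kappa(M+N)/\varepsilon^2)$ samples.

The number $Z_0$ is the product of the partition functions of at most $4\kappa^2$ pieces. Apply Theorem 1 to each piece, with accuracy $\varepsilon/(8\kappa^2)$ and failure probability $1/(80\kappa^2)$. This requires
$$O\big(\kappa^6\ell^4\ln(2\kappa)/\varepsilon^2\big)=O(\ell^{17}/\varepsilon^2)$$
samples in total. Produce each of them by Lemma 6. The simulating Ising model fits inside $\Lambda$.

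Since $\kappa\le n$, the number of simulated samples is bounded by a power of $2n/\varepsilon$ that does not depend on $C$. For large $C$, they can therefore all be coupled to exact samples, except with probability $1/20$. The total failure probability is at most $3/20$, and the median of independent runs satisfies (2). ∎

## 5. Comparisons

Table I lists the bounds at constant confidence. By Section 2, they also apply to the likelihood of a fully or partially observed image.

**Table I:** Numbers of samples for a field in $\mathcal G(\Lambda,E,b)$.

| Method | Fields sampled | Samples |
|---|---|---|
| Algorithm [B-2] of [1] | tempered versions of the input | $O(n^4/\varepsilon^2)$ |
| Annealing [5]-[7] | tempered versions of the input | $O(n\ln n/\varepsilon^2)$ |
| Thermodynamic integration (Lemma 1, $V=\Lambda$) | tempered versions of the input | $O(n/\varepsilon^2)$ |
| Algorithm [C-2] | $\mathcal G(\Lambda,E,\bar b)$ | $O\big(((M+N)\ell^2+\ell^{17})/\varepsilon^2\big)$ |
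| Algorithm [C-1] | $\mathcal G(\Lambda,E\times\{\pm1\},b+9)$ | $O(\ell^4/\varepsilon^2)$ |

Four remarks are in order.

First, the lower bounds of [5], [7] concern algorithms that choose a temperature and observe an energy. Algorithms [C] change the LTF site by site and inspect the sampled configuration, so those bounds do not apply to them.

Second, a larger lattice improves the dependence on $\varepsilon$. Stack $\lceil1/\varepsilon\rceil$ non-interacting copies of the image, apply Theorem 1 with accuracy $1/2$, and divide the estimated logarithm by the number of copies. At constant confidence, this takes $O(\ell^4)$ samples, with $O(n\ell^4/\varepsilon)$ sites in total. Lemma 1 samples on the order of $n^2/\varepsilon^2$ sites.

Third, exact samples are not essential. If an algorithm uses $K$ samples, a total variation error of $\xi/K$ in each adds at most $\xi$ to its failure probability.

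Fourth, the unit cost of a sample, which we take over from [1], matters. The fields (9) are tuned to phase coexistence, and the single-site Gibbs sampler should be expected to mix slowly on them, even if it mixes quickly on the input. Our constants, and the degree of the polynomial bounding the remaining work, are also large. We do not claim a faster practical Markov chain method.

## 6. Conclusions

For second-order GRF images with a fixed state space and a bounded LTF, likelihood estimation at fixed accuracy is Turing reducible to $O(\ln^4(MN))$ Gibbs samples on the same lattice, if each site may carry one more bit. Without that bit, $M+N$ samples suffice, up to a polylogarithmic factor. These bounds replace the $O((MN)^4)$ samples of [1], and the roughly $MN$ samples of annealing. We leave open whether polylogarithmically many samples suffice when both the lattice and the state space are unchanged.
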